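# Exactly Optimal Inertial Proximal Algorithms for Nonsmooth Composite Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact worst-case complexity of minimizing a convex quadratic plus an arbitrary closed convex function, a class that contains the Lasso and convex quadratic programming. Two inertial algorithms are proposed, each using one gradient and one proximal step per iteration. The first reduces the distance to the solution by the Chebyshev factor known for linear systems, whatever the nonsmooth term. It also solves affine monotone inclusions at the optimal linear rate for every convex bound on the numerical range in the right half-plane. The second attains the minimax objective error, which is given by Jacobi elliptic functions and equals $\frac12LR^2\tan^2\frac{\pi}{4N+2}$ without strong convexity. Matching lower bounds hold for all deterministic methods, even those that know the nonsmooth term completely. We also show that each large outlying eigenvalue costs at most two extra gradients, that clustering of the spectrum does not help in the worst case, and that exact linear solves save at most one oracle call.

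**Keywords.** Composite optimization, Inertial method, Chebyshev acceleration, Faber polynomials, Affine variational inequality, Oracle complexity.

## 1. Introduction

We study the composite problem

$$\min_{x\in\mathbb R^n}\ \{F(x):=f(x)+g(x)\},\qquad f(x)=\tfrac12\langle x,Qx\rangle-\langle b,x\rangle, \tag{1.1}$$

where $Q$ is symmetric, $\mu I\preceq Q\preceq LI$ with $0\le\mu<L$, and $g$ is closed, proper and convex. Examples are the Lasso, constrained least squares and obstacle problems. The optimality condition of (1.1) is a special case of

$$0\in A(x)+B(x),\qquad A(x)=Qx-b, \tag{1.2}$$

where $B$ is maximal monotone and $Q$ need not be symmetric. Problem (1.2) covers monotone affine variational inequalities, a standard application of the extragradient method [16].

Nguyen et al. [21] adapted the extragradient method to composite minimization. Yu, Wang, Wang and He [26] added two inertial steps and proved convergence, without a rate. Their Lasso experiments suggest that two things help: a proximal parameter much larger than $1/L$, and more history in the inertial step. This raises the question of how fast any such scheme can be on (1.1).

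For $g=0$ the answer is classical. Let $\kappa=L/\mu$, let $R$ bound the initial distance to a solution, and let $T_N$ be the Chebyshev polynomial. After $N$ gradients, the Chebyshev iteration [14] is within distance

$$R/\tau_N,\qquad \tau_N:=T_N\Big(\frac{L+\mu}{L-\mu}\Big), \tag{1.3}$$

of the solution, and this is optimal [20]. The asymptotic factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is the conjugate gradient rate. For nonsymmetric systems, Faber polynomials take the place of $T_N$ [5, 12]. These arguments write the error as a polynomial in $Q$ applied to the initial error, and one proximal step destroys that representation.

For general $g$, the best global gradient bounds known to us ignore that $f$ is quadratic. Prox-ITEM [25] has asymptotic factor $1-1/\sqrt\kappa$. When $\mu=0$, FISTA [3] has objective error about $2LR^2/N^2$ and OptISTA [15] about $LR^2/N^2$. Prox-ITEM and OptISTA are exactly optimal for general smooth $f$ [11, 15]. Faster local rates are available after an active manifold has been identified, under a nondegeneracy condition [18].

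The conjugate gradient factor is attained by Peaceman–Rachford splitting [13], which solves a linear system at every step. It is also known that some explicit methods are splitting methods in a larger space [22], and that quadratic terms permit larger relaxation parameters [9]. These are the closest precedents for our first algorithm in the symmetric case.

We prove the following.

1. The bound (1.3) holds for every $g$, and for every maximal monotone $B$, with a three-term inertial recurrence. It is the exact minimax error for each $N$.
2. Suppose the numerical range of $Q$ lies in a compact convex subset of the open right half-plane. Then the minimax errors of (1.2) and of the linear system $Qx=b$ differ by a factor of at most $3$ for every $N$. In particular, their optimal linear rates coincide.
3. For all $0\le\mu<L$, the minimax objective error of (1.1) is $\sigma_NR^2/2$, with $\sigma_N$ given in (4.1). No nonsmooth term is harder than a ball constraint.
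4. If $r$ eigenvalues of $Q$ exceed $L$, by any amount, then $N+2r+1$ gradients give the same objective bound. Eigenvalue decay therefore improves the order $N^{-2}$, as it does for conjugate gradients.
5. The lower bounds in items 1 and 3 persist when $Q$ has only two distinct eigenvalues. Consequently, $N$ exact proximal steps on $f$ are no better in the worst case than $N+1$ gradients.

Section 2 collects the tools. Sections 3 and 4 present and analyze the two algorithms. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

Norms are Euclidean. The resolvent $J_{\gamma B}=(I+\gamma B)^{-1}$ is nonexpansive for $\gamma>0$, and it equals $\mathbf{prox}_{\gamma g}$ when $B=\partial g$. The numerical range of $Q$ is $W(Q)=\{v^*Qv: v\in\mathbb C^n,\ \|v\|=1\}$.

**Definition 2.1.** An *$N$-call method* is a deterministic procedure that evaluates $A$ (that is, $\nabla f$ for (1.1)) at $N$ adaptively chosen points and then returns a point. It knows $x_0$, the parameters of the problem class, and all of $g$ or $B$. Its other computations are unrestricted.

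For example, $k$ iterations of either algorithm in [26] form a $2k$-call method, whatever the parameters.

Let $E$ be a compact convex subset of $\{\operatorname{Re}\lambda>0\}$ that is symmetric about the real axis and is not a single point. There is a conformal map of the punctured unit disc onto $\mathbb C\setminus E$ of the form

$$\Psi(\zeta)=-\chi(\zeta)/\zeta,\qquad \chi(\zeta)=\sum_{j\ge0}\chi_j\zeta^j,\quad \chi_j\in\mathbb R,\quad \chi_0>0.$$

Define $\rho\in(0,1)$ by $\Psi(\rho)=0$. The Faber polynomials $\Phi_k$ are defined by

$$H(\zeta,\lambda):=\frac{\chi(\zeta)-\zeta\chi'(\zeta)}{\chi(\zeta)+\lambda\zeta}=\sum_{k\ge0}\Phi_k(\lambda)\zeta^k. \tag{2.1}$$

They are real, $\Phi_0=1$, and $\deg\Phi_k=k$.

**Lemma 2.2** ([17, 23]). *The following hold.*

(i) *$\operatorname{Re}H(\zeta,\lambda)>0$ for $\lambda\in E$ and $|\zeta|<1$.*

(ii) *$|\Phi_k(\Psi(\zeta))-\zeta^{-k}|\le1$ for $0<|\zeta|<1$ and $k\ge1$.*

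Part (i) is the analytic criterion for $E$ to be starlike about $\lambda$. Part (ii) is the Kövari–Pommerenke inequality for convex sets. The next lemma is a form of the positivity principle used in [5, 10].

**Lemma 2.3.** *If $W(Q)\subset E$, then for all $d_0,\dots,d_N\in\mathbb R^n$,*

$$\sum_{0\le j\le k\le N}\langle\Phi_{k-j}(Q)d_j,d_k\rangle\ge0. \tag{2.2}$$

*Proof.* The function $1/H(\zeta,\lambda)$ is affine in $\lambda$. By Lemma 2.2(i), its value at $Q$ has positive definite Hermitian part. Hence so does its inverse $H(\zeta,Q)$.

Put $d(\theta)=\sum_kd_ke^{ik\theta}$. For $0<r<1$, the mean over $\theta$ of $\operatorname{Re}\,d(\theta)^*H(re^{i\theta},Q)d(\theta)$ is nonnegative. It equals $\sum_{j\le k}r^{k-j}\langle\Phi_{k-j}(Q)d_j,d_k\rangle$. Let $r\uparrow1$. □

We use the Jacobi functions $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ with parameter $m\in[0,1)$ (the squared modulus) and quarter period $\mathbf K$. They satisfy $\operatorname{sn}^2+\operatorname{cn}^2=m\operatorname{sn}^2+\operatorname{dn}^2=1$. For $m=0$ they reduce to $\sin,\cos,1$, and $\mathbf K=\pi/2$.

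**Lemma 2.4** ([1]). *We have $\operatorname{sn}(\mathbf K-h)=\operatorname{cn}h/\operatorname{dn}h$. With $S=\operatorname{sn}v$, $s=\operatorname{sn}h$ and $D=1-mS^2s^2$,*

$$\begin{aligned}
D\operatorname{sn}(v+h)\operatorname{sn}(v-h)&=S^2-s^2,\\
D\operatorname{cn}(v+h)\operatorname{cn}(v-h)&=1-S^2-s^2+mS^2s^2,\\
D\operatorname{dn}(v+h)\operatorname{dn}(v-h)&=1-mS^2-ms^2+mS^2s^2.
\end{aligned}$$

## 3. Proximal Faber–Chebyshev Algorithm

This section treats (1.2) under the following assumption.

**Assumption 1.** *$W(Q)\subset E$, with $E$ as in Section 2, and $B$ is maximal monotone.*

Then $A$ is strongly monotone, so (1.2) has a unique solution $x^*$.

### 3.1. Algorithmic framework

Define $s_k$ and $c_k$ by

$$\sum_{k\ge0}s_k\zeta^k=\frac{\chi-\zeta\chi'}{\chi},\qquad \sum_{k\ge0}c_k\zeta^k=\frac{\zeta}{\chi}. \tag{3.1}$$

Thus $s_k=\Phi_k(0)$, $s_0=1$ and $c_0=0$. The proximal parameters are $\gamma_k=c_k/s_k$. Lemma 3.3 shows that they are positive for $k\ge1$.

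> **Algorithm 1.** Proximal Faber–Chebyshev algorithm.
>
> Choose $x_0$ and set $a_0=0$. For $k=1,2,\dots$, compute
> $$y_k=-\frac1{\chi_0s_k}\Big[s_{k-1}A(x_{k-1})+(k-1)\chi_kx_0+\sum_{j=0}^{k-1}\chi_{k-j}\big(s_jx_j-(k-j-1)c_ja_j\big)\Big],$$
> $$x_k=J_{\gamma_kB}(y_k),\qquad a_k=(y_k-x_k)/\gamma_k\in B(x_k).$$

**Remark 3.1.** For $E=[\mu,L]$ with $\mu>0$,

$$\chi(\zeta)=\frac{L-\mu}4(1+\zeta^2)-\frac{L+\mu}2\zeta,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad s_k=2\tau_k\quad(k\ge1).$$

Put $\delta=2/(L+\mu)$, $y_0=x_0$ and $y_1=x_0-\delta\nabla f(x_0)$. For (1.1), Algorithm 1 becomes

$$\begin{aligned}
x_k&=\mathbf{prox}_{\gamma_kg}(y_k),\\
y_{k+1}&=(1+\omega_k)\big(x_k-\delta\nabla f(x_k)\big)-\omega_k(2x_{k-1}-y_{k-1}),
\end{aligned} \tag{3.2}$$

for $k\ge1$, where

$$\omega_k=\frac{\tau_{k-1}}{\tau_{k+1}},\qquad \gamma_k=\frac1{\sqrt{\mu L}}\cdot\frac{1-\rho^{2k}}{1+\rho^{2k}}.$$

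For $g=0$ this is the Chebyshev iteration. It differs from the usual inertial proximal schemes in two ways. The inertial term uses the reflected point $2x_{k-1}-y_{k-1}$, and the proximal parameter grows to $\sqrt\kappa/L$.

**Remark 3.2.** The recurrence is also short when $E$ is an ellipse with center $c$, real semiaxis $\ell_1$ and imaginary semiaxis $\ell_2$. In that case

$$\chi(\zeta)=\frac{\ell_1+\ell_2}2-c\zeta+\frac{\ell_1-\ell_2}2\zeta^2,\qquad \rho=\frac{\ell_1+\ell_2}{c+\sqrt{c^2-\ell_1^2+\ell_2^2}}.$$

The case $\ell_1=0$ covers bilinear saddle problems regularized in both variables. For general $E$, the algorithm uses its whole history.

### 3.2. Convergence analysis

**Lemma 3.3.** *For $k\ge1$, we have $s_k\ge\rho^{-k}-1>0$ and $c_k>0$.*

*Proof.* The first claim is Lemma 2.2(ii) at $\zeta=\rho$. The same inequality shows that the zeros $\nu_1,\dots,\nu_k$ of $\Phi_k$ lie in $E$.

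Since $H=1-\zeta\partial_\zeta\log(\chi+\lambda\zeta)$, differentiation in $\lambda$ at $0$ gives $\Phi_k'(0)=-kc_k$. Therefore $c_k/s_k=k^{-1}\sum_i\operatorname{Re}(1/\nu_i)>0$. □

**Theorem 3.4.** *Under Assumption 1, any two runs of Algorithm 1 satisfy*

$$\|x_N-x_N'\|\le\frac2{s_N}\|x_0-x_0'\|\qquad(N\ge1).$$

*The run started at $x^*$ is constant. Hence*

$$\|x_N-x^*\|\le\frac{2}{\Phi_N(0)}\|x_0-x^*\|\le\frac{2\rho^N}{1-\rho^N}\|x_0-x^*\|. \tag{3.3}$$

*For $E=[\mu,L]$, the first inequality reads $\|x_N-x^*\|\le\|x_0-x^*\|/\tau_N$.*

*Proof.* We have $s_ky_k=s_kx_k+c_ka_k$. Comparing coefficients shows that the recurrence is equivalent to the formal power series identity

$$\chi\sum_ks_kx_k\zeta^k+\zeta\sum_ks_kA(x_k)\zeta^k=(\chi-\zeta\chi')\Big(x_0-\sum_kc_ka_k\zeta^k\Big). \tag{3.4}$$

By (3.1), the constant sequences $x_k=x^*$ and $a_k=-A(x^*)\in B(x^*)$ satisfy (3.4); the value of $a_0$ is irrelevant because $c_0=0$. Resolvents are single valued, so this is the run started at $x^*$.

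For two runs, put $u_k=s_k(x_k-x_k')$ and $v_k=c_k(a_k-a_k')$. Monotonicity of $B$ and Lemma 3.3 give

$$\langle u_k,v_k\rangle\ge0. \tag{3.5}$$

Subtracting the two copies of (3.4) yields

$$\sum_ku_k\zeta^k=H(\zeta,Q)\Big(u_0-\sum_{k\ge1}v_k\zeta^k\Big).$$

Set $d_0=u_0$ and $d_k=-v_k$ for $1\le k<N$. Then

$$u_k=\sum_{j\le k}\Phi_{k-j}(Q)d_j\quad(k<N),\qquad u_N+v_N=\sum_{j<N}\Phi_{N-j}(Q)d_j.$$

Apply Lemma 2.3 with $d_N=-(u_N+v_N)/2$. This gives

$$0\le\|u_0\|^2-\sum_{k=1}^{N-1}\langle u_k,v_k\rangle-\frac14\|u_N+v_N\|^2.$$

By (3.5), $\|u_N\|\le\|u_N+v_N\|\le2\|u_0\|$. The remaining statements follow from Lemma 3.3 and Remark 3.1. □

For $B=0$, the theorem reduces to Beckermann's inequality $\|\Phi_N(Q)\|\le2$ [5]. It also has a local consequence for nonlinear problems, which needs neither strict complementarity nor partial smoothness.

**Corollary 3.5.** *Let $A:\mathbb R^n\to\mathbb R^n$ be differentiable at a zero $x^*$ of $A+B$, where $B$ is maximal monotone and $W(A'(x^*))\subset E$. For each $\rho'\in(\rho,1)$ there is $N$ such that Algorithm 1, restarted every $N$ steps, satisfies*

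$$\|x_{jN}-x^*\|\le(\rho')^{jN}\|x_0-x^*\|\qquad(j\ge0)$$

*for all $x_0$ near $x^*$.*

*Proof.* Choose $N$ with $2/s_N<(\rho')^N$. Compare the run with the one for the linearization of $A$ at $x^*$, started at the same point. By induction on $k\le N$ and nonexpansiveness of the resolvents, their pairs $(x_k,a_k)$ differ by $o(\|x_0-x^*\|)$. Theorem 3.4 then gives the claim for one cycle on a small ball around $x^*$. That ball is mapped into itself, so the estimate iterates. □

## 4. Proximal Elliptic Algorithm

We return to (1.1), allow $\mu=0$, and measure the objective error after a prescribed number $N\ge1$ of gradients.

### 4.1. Algorithmic framework

Choose $m\in[0,1)$ and define $h$ and $\sigma=\sigma_N$ so that

$$h=\frac{\mathbf K}{2N+1},\qquad m\operatorname{sn}^2h=\frac\mu L,\qquad \sigma_N=L(1-m)\frac{\operatorname{sn}^2h}{\operatorname{cn}^2h}. \tag{4.1}$$

Such an $m$ exists because $m\operatorname{sn}^2h$ is continuous, vanishes at $m=0$, and tends to $1$ as $m\uparrow1$. Theorems 4.3 and 5.3 will show that $\sigma_N$ does not depend on the choice.

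For $0\le k\le N$, put

$$\theta_k=\frac{\operatorname{sn}(2(N-k)h)}{\operatorname{sn}(2Nh)},\qquad \xi_k=\sqrt{\sigma+\mu(1-\theta_k^2)},\qquad \eta_k=\sqrt{\sigma+L(1-\theta_k^2)}.$$

Then $1=\theta_0>\dots>\theta_N=0$. Set $w_0=0$ and $\alpha_0=\beta_0=\sqrt\sigma$. For $k\ge1$, set

$$w_k=\theta_{k-1}-\theta_k,\qquad \alpha_k=(-1)^k(\xi_k+\xi_{k-1}),\qquad \beta_k=\eta_k-\eta_{k-1},$$

$$D_k=\mu w_k^2+\alpha_k^2,\qquad \gamma_k=2w_k/D_k.$$

The weights $w_1,\dots,w_N$ are positive and sum to one.

> **Algorithm 2.** Proximal elliptic algorithm.
>
> Choose $x_0$. For $k=1,\dots,N$, compute
> $$d_{k-1}=\frac{\nabla f(x_{k-1})-\mu x_{k-1}}{L-\mu},$$
> $$y_k=-\frac2{D_k}\sum_{j=0}^{k-1}\big[w_kw_j\nabla f(x_j)+\alpha_k\alpha_j(x_j-d_j)+\beta_k\beta_jd_j\big],$$
> $$x_k=\mathbf{prox}_{\gamma_kg}(y_k).$$
> Return $\bar x=\sum_{k=1}^Nw_kx_k$.

**Remark 4.1.** Three running sums suffice to form $y_k$. For $\mu=0$, as in the underdetermined Lasso, we have $m=0$ and

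$$h=\frac\pi{4N+2},\qquad \sigma_N=L\tan^2h,\qquad w_k=2\tan h\,\sin2kh,\qquad \gamma_k=\frac{\sin 2kh}{L\tan h}.$$

### 4.2. Convergence analysis

Let $t(\lambda)=(\lambda-\mu)/(L-\mu)$. Define a matrix indexed by $0,\dots,N$ and affine in $\lambda$:

$$G(\lambda)=\lambda ww^\top+(1-t(\lambda))\alpha\alpha^\top+t(\lambda)\beta\beta^\top.$$

**Lemma 4.2.** *For every $\lambda$, we have $G_{00}(\lambda)=\sigma$ and*

$$G_{kk}(\lambda)=D_k,\qquad D_k+2\sum_{j<k}G_{kj}(\lambda)=2\lambda w_k\qquad(1\le k\le N). \tag{4.2}$$

*Proof.* The value of $G_{00}$ is immediate. From (4.1) and $2Nh=\mathbf K-h$,

$$L+\sigma=\frac{L}{\operatorname{sn}^2(2Nh)},\qquad \mu+\sigma=(L+\sigma)\operatorname{sn}^2h.$$

With $v_k=2(N-k)h$, it follows that

$$\begin{aligned}
(\sqrt L\,\theta_k,\eta_k)&=\sqrt{L+\sigma}\,(\operatorname{sn}v_k,\operatorname{cn}v_k),\\
(\sqrt\mu\,\theta_k,\xi_k)&=\sqrt{\mu+\sigma}\,(\sqrt m\operatorname{sn}v_k,\operatorname{dn}v_k).
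\end{aligned}$$

Therefore

$$\begin{aligned}
G_{kk}(L)&=2(L+\sigma)(1-\operatorname{sn}v_k\operatorname{sn}v_{k-1}-\operatorname{cn}v_k\operatorname{cn}v_{k-1}),\\
G_{kk}(\mu)&=2(\mu+\sigma)(1-m\operatorname{sn}v_k\operatorname{sn}v_{k-1}+\operatorname{dn}v_k\operatorname{dn}v_{k-1}).
\end{aligned}$$

By Lemma 2.4 with $v=v_k+h$, both equal $4(L+\sigma)s^2(1-mS^2)/D$. The affine function $G_{kk}$ is thus constant and equal to $D_k$.

The partial sums of $w,\alpha,\beta$ up to index $k$ are $1-\theta_k$, $(-1)^k\xi_k$ and $\eta_k$. Hence

$$\sum_{i,j\le k}G_{ij}(\lambda)=\lambda(1-\theta_k)^2+\sigma+\lambda(1-\theta_k^2)=\sigma+2\lambda(1-\theta_k).$$

Subtracting the identities for $k$ and $k-1$ completes the proof. □

**Theorem 4.3.** *For problem (1.1), the output of Algorithm 2 satisfies*

$$F(\bar x)-F(u)\le\frac{\sigma_N}2\|x_0-u\|^2\qquad\text{for all }u\in\operatorname{dom}g. \tag{4.3}$$

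*Proof.* Put $z_k=x_k-u$, $\bar z=\bar x-u$ and $a_k=(y_k-x_k)/\gamma_k\in\partial g(x_k)$. The bracket in Algorithm 2 equals $G_{kj}(0)x_j+G_{kj}'\nabla f(x_j)$, where the prime denotes the slope in $\lambda$.

Substitute $\nabla f(x_j)=Qz_j+\nabla f(u)$, and use the constant and linear parts of (4.2). The iteration becomes

$$2w_k\big(a_k+\nabla f(u)\big)+D_kz_k+2\sum_{j<k}G_{kj}(Q)z_j=0. \tag{4.4}$$

Take the inner product with $z_k$ and sum over $k\ge1$. Since $Q$ is symmetric,

$$2\sum_kw_k\langle a_k+\nabla f(u),z_k\rangle+\sum_{j,k=0}^N\langle z_k,G_{kj}(Q)z_j\rangle=\sigma\|z_0\|^2.$$

Write $z_\alpha=\sum_k\alpha_kz_k$ and $z_\beta=\sum_k\beta_kz_k$. The double sum equals $\langle\bar z,Q\bar z\rangle+\Delta$, where

$$\Delta=\langle z_\alpha,(I-t(Q))z_\alpha\rangle+\langle z_\beta,t(Q)z_\beta\rangle\ge0.$$

Convexity gives $g(\bar x)-g(u)\le\sum_kw_k\langle a_k,z_k\rangle$. Also $f(\bar x)-f(u)=\langle\nabla f(u),\bar z\rangle+\frac12\langle\bar z,Q\bar z\rangle$. Combining these relations, we obtain

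$$2\big(F(\bar x)-F(u)\big)\le\sigma\|z_0\|^2-\Delta, \tag{4.5}$$

with equality when $g=0$. □

### 4.3. Outlying eigenvalues

Conjugate gradients pay one iteration for each large outlying eigenvalue [2]. For composite problems, spectral decay has been exploited through randomized low-rank preconditioning, for example in [27]. The next result is deterministic and keeps the exact bound (4.3).

**Theorem 4.4.** *Suppose $Q$ is symmetric, $Q\succeq\mu I$, and at most $r$ eigenvalues of $Q$, counted with multiplicity, exceed $L$. There is a method, not requiring $r$, that makes at most $N+2r+1$ gradient calls and returns a point satisfying (4.3).*

*Proof.* Translate so that $x_0=0$. The first call reveals $b$, and each later call gives one product with $Q$. We maintain a known matrix $M\succeq0$, initially zero, such that $C:=Q-M\succeq\mu I$. We run Algorithm 2 on the splitting

$$f_M(x)=f(x)-\tfrac12\langle x,Mx\rangle,\qquad g_M(x)=g(x)+\tfrac12\langle x,Mx\rangle.$$

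*The test.* Let $\mathcal S$ be the span of the accepted iterates $x_1,\dots,x_{k-1}$. We maintain that the symmetric form

$$\varphi(s,s')=\langle(C-LI)s,(C-\mu I)s'\rangle$$

is negative semidefinite on $\mathcal S$. Compute $x_k$ and its gradient. The form is now known on $\mathcal S'=\mathcal S+\mathbb Rx_k$. If it is negative semidefinite there, accept $x_k$.

Otherwise we can find $s\in\mathcal S'$ with

$$\varphi(s,\mathcal S)=0,\qquad \varphi(s,s)\ge0,\qquad \varphi(s,x_k)\ne0. \tag{4.6}$$

Indeed, if some $s\in\mathcal S$ has $\varphi(s,\mathcal S)=0$ and $\varphi(s,x_k)\ne0$, take it. If there is none, then $\varphi(\cdot,x_k)=\varphi(\cdot,s_1)$ on $\mathcal S$ for some $s_1\in\mathcal S$. Take $s=x_k-s_1$; failure of the test forces $\varphi(s,x_k)=\varphi(s,s)>0$.

*The correction.* The vectors $v=(C-\mu I)s$ and $v'=(C-LI)s$ are known. One more call gives

$$e=(C-LI)v=(C-\mu I)v'.$$

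By (4.6), $e\perp\mathcal S$ and $e\ne0$. Moreover,

$$\langle v,e\rangle=\langle v',(C-\mu I)v'\rangle+(L-\mu)\varphi(s,s)\ge\langle v',(C-\mu I)v'\rangle>0.$$

Replace $M$ by $M+ee^\top/\langle v,e\rangle$. This is Wedderburn's rank-one reduction [8] of $C-LI$, and it has three properties.

- By Cauchy–Schwarz, $\langle e,x\rangle^2\le\langle v,e\rangle\langle x,(C-\mu I)x\rangle$. So $C\succeq\mu I$ is preserved.
- The decomposition $\mathbb Rv\oplus e^\perp$ is orthogonal for the form $C-LI$. The update annihilates its positive direction $v$ and leaves the form unchanged on $e^\perp$. So the number of eigenvalues of $C$ above $L$ drops by one.
- Since $e\perp\mathcal S$, the gradients and subgradients at accepted iterates are unchanged, and so is $\varphi$ on $\mathcal S$. These iterates remain a valid run for the new splitting.

Now recompute $x_k$ and test again. There are at most $r$ corrections, each costing two extra calls. Thus $x_1,\dots,x_N$ are accepted after at most $N+2r+1$ calls.

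*The bound.* Let $\mathcal S$ now be the span of all accepted iterates. Put $P=C-\mu I$, and let $\Pi$ be the orthogonal projection onto $P^{1/2}\mathcal S$. The matrix

$$\widetilde Q=\mu I+P^{1/2}\Pi P^{1/2}$$

satisfies $\mu I\preceq\widetilde Q\preceq C$ and $\widetilde Qs=Cs$ for $s\in\mathcal S$. The test says that $\|Ps\|^2\le(L-\mu)\|P^{1/2}s\|^2$ on $\mathcal S$. Hence $\|P^{1/2}\Pi\|^2\le L-\mu$, and so $\widetilde Q\preceq LI$.

Let $\widetilde f(x)=\frac12\langle x,\widetilde Qx\rangle-\langle b,x\rangle$. The accepted iterates form a run of Algorithm 2 on $\widetilde f+g_M$. This function is at most $F$ everywhere and equals $F$ at $\bar x\in\mathcal S$. Theorem 4.3 applied to it gives (4.3). □

**Remark 4.5.** Suppose the $j$th largest eigenvalue of $Q\succeq0$ is at most $cj^{-\nu}$. Taking $\mu=0$, $r=N$ and $L=c(N+1)^{-\nu}$ gives objective error $O(cR^2N^{-2-\nu})$ from $3N+1$ gradients, for every $g$. The price is a proximal step for $g$ plus a known low-rank quadratic. This step needs no further access to $Q$; see [4] for its computation.

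## 5. Lower Bounds

Throughout this section $x_0=0$. We write $\mathcal K_k=\operatorname{span}\{b,Qb,\dots,Q^{k-1}b\}$, with $\mathcal K_k=\{0\}$ for $k\le0$.

### 5.1. Two lemmas

The first lemma is the resisting oracle of Nemirovsky [20], in block form.

**Lemma 5.1.** *Let $\ell\in\{1,2\}$, $V=(\mathbb R^{N+1})^\ell$ and $\lambda_*\in\mathbb R$, and let $\widehat A:V\to V$ be affine. Let $\{0\}=\mathcal L_0\subset\dots\subset\mathcal L_N$ be products of $\ell$ subspaces of $\mathbb R^{N+1}$, with $\widehat A(\mathcal L_k)\subset\mathcal L_{k+1}$ for $k<N$. For $U=\operatorname{diag}(U_1,\dots,U_\ell)$, where each $U_i\in\mathbb R^{(2N+2)\times(N+1)}$ has orthonormal columns, put*

$$A_U(x)=U\widehat A(U^\top x)+\lambda_*(x-UU^\top x).$$

*For every $N$-call method and fixed $g$ or $B$, there is $U$ such that the output $x$ on $A_U$ satisfies $U^\top x\in\mathcal L_N$.*

*Proof.* Let $q_1,\dots,q_N$ be the queries and $q_{N+1}$ the output, and put $\mathcal L_{N+1}=V$. When $q_k$ is announced, $U$ has been defined on $\mathcal L_{k-1}$. Extend it isometrically to $\mathcal L_k$, choosing the new directions in each block orthogonal to the corresponding blocks of $q_1,\dots,q_k$. Dimension $2N+2$ leaves enough room.

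All later extensions obey the same rule, so $U^\top q_k\in\mathcal L_{k-1}$. Hence $A_U(q_k)$ depends only on the restriction of $U$ to $\mathcal L_k$, and the answers are consistent with the final $U$. □

Next, run Algorithm 2 on the scalar problem $f(x)=\lambda x^2/2-x$ with $g=0$. By induction, $x_k$ is a polynomial in $\lambda$ of degree at most $k-1$. Define

$$p(\lambda)=1-\lambda\bar x(\lambda),\qquad \Delta_p(\lambda)=\frac{1-p(\lambda)^2}{\lambda}-\frac1{\lambda+\sigma}.$$

For $u=1/(\lambda+\sigma)$, direct calculation gives

$$2\big(f(\bar x)-f(u)\big)=\sigma u^2-\Delta_p(\lambda). \tag{5.1}$$

Identity (5.1) holds for any polynomial $p$ with $p(0)=1$ and $\bar x=(1-p)/\lambda$.

**Lemma 5.2.** *There are points $\mu=\lambda_0<\dots<\lambda_N=L$ at which $\Delta_p$ vanishes and $p$ takes nonzero values of alternating sign.*

*Proof.* **Step 1: a polynomial identity.** By (5.1) and the equality case of (4.5),

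$$\Delta_p=(1-t)z_\alpha^2+tz_\beta^2.$$

Here $\nabla f(u)=\sigma z_0$ and $a_k=0$. Sum (4.4) over $k=1,\dots,N$. By Lemma 4.2, the total coefficient of each $z_j$ is $2(G\mathbf 1)_j-2\lambda w_j$. Thus $\mathbf 1^\top Gz=\lambda\bar z$, which says

$$(-1)^N\sqrt{\mu+\sigma}\,(1-t)z_\alpha+\sqrt{L+\sigma}\,tz_\beta=0.$$

Both $(\lambda+\sigma)z_\alpha$ and $(\lambda+\sigma)z_\beta$ are polynomials of degree at most $N$. So there is a polynomial $q$ of degree at most $N-1$ with

$$(\lambda+\sigma)z_\alpha=(-1)^{N+1}\sqrt{L+\sigma}\,tq,\qquad (\lambda+\sigma)z_\beta=\sqrt{\mu+\sigma}\,(1-t)q.$$

Since $t(L+\sigma)+(1-t)(\mu+\sigma)=\lambda+\sigma$, we get

$$\Delta_p=\frac{t(1-t)q^2}{\lambda+\sigma},\qquad \Gamma:=\sigma-(\lambda+\sigma)p^2=\lambda t(1-t)q^2. \tag{5.2}$$

In particular, $q\not\equiv0$.

Fix $L$ and $N$, and let $m$ range over $[0,1)$, with $\mu$ and $\sigma$ given by (4.1). The coefficients of $q$ are continuous in $m$. Let $\mathcal M$ be the set of $m$ for which $q$ has $N-1$ distinct zeros in $(\mu,L)$. This set is open in $[0,1)$.

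**Step 2: the case $m=0$.** Substitute $\lambda+\sigma=(L+\sigma)v^2$ and put $P(v)=\sqrt{(L+\sigma)/\sigma}\,v\,p(\lambda)$. This is an odd polynomial of some degree $n'\le2N+1$.

By (5.2), $1-P^2$ is $1-v^2$ times the square of a real polynomial. The solutions of this classical Pell equation are $P=\pm T_{n'}$. At $\lambda=0$ we have $v=\sin h$ and $P=1$, so $|\sin n'h|=1$. This forces $n'=2N+1$. The points $v=\sin((2j+1)h)$, $0\le j\le N$, prove the lemma for $m=0$ and show that $0\in\mathcal M$.

**Step 3: the case $m>0$.** Let $m>0$ lie in the closure of $\mathcal M$. Then $q$ has $N-1$ zeros in $[\mu,L]$, counted with multiplicity. Hence $\deg\Gamma=2N+1$ and $\deg p=N$.

The polynomial $p$ divides $\Gamma'$, and $\Gamma=\sigma$ at its zeros. Also, $\Gamma$ vanishes at $0$ and $\mu$ and is nonpositive between them. So it has a critical point $\lambda'\in(0,\mu)$ with $\Gamma(\lambda')<0$.

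This accounts for $N+1$ of the $2N$ zeros of $\Gamma'$, and none of them is a zero of $\Gamma$. Therefore $\Gamma$ has at least $(2N+1)-(N-1)=N+2$ distinct zeros. By (5.2), the zeros of $q$ are distinct and differ from $\mu$ and $L$. Thus $\mathcal M$ is closed, and $\mathcal M=[0,1)$.

Take for the $\lambda_j$ the points $\mu$, $L$ and the zeros of $q$. Rolle's theorem gives a critical point of $\Gamma$ in each of the $N$ gaps between them. The critical points of $\Gamma$ are exactly $\lambda'$ and the zeros of $p$ and $q$, so each gap contains a zero of $p$. These $N$ zeros are simple, which gives the alternation. □

Identity (5.2) is the equation of Akhiezer's extremal polynomials on two intervals [1]. For $\mu=0$, the underlying scalar extremal problem also arises in multigrid smoothing [19]. Lower bounds of the correct order for ball constraints were obtained in [7].

### 5.2. Optimality of the algorithms

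**Theorem 5.3.** *Let $N\ge1$ and $R>0$.*

(i) *Let $E$ be as in Section 2 and $B=0$. For every $N$-call method on $\mathbb R^{2N+2}$, there is an instance of (1.2) with $W(Q)\subset E$ and $\|x^*\|=R$ on which the output satisfies $\|x-x^*\|\ge\rho^NR$.*

(ii) *Let $g$ be the indicator of the centered ball of radius $R$ in $\mathbb R^{2N+2}$. For every $N$-call method there is an instance of (1.1) with*

$$F(x)-\min F\ge\sigma_NR^2/2.$$

*If $\mu>0$, there is also an instance with $\|x-x^*\|\ge R/\tau_N$.*

(iii) *Let $g$ be the indicator of that ball, placed in $\mathbb R^{2N+2}\times\{0\}\subset\mathbb R^{4N+4}$. Then (ii) holds with Hessians whose only eigenvalues are $\mu$ and $L$.*

(iv) *Let $r\ge1$ and $\varepsilon>0$, and let $g$ be the indicator of the centered ball of radius $R$ in $\mathbb R^{2(N+r)+2}$. For every $(N+r)$-call method there is an instance as in Theorem 4.4 with $F(x)-\min F\ge(\sigma_N-\varepsilon)R^2/2$.*

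*Proof.* (i) The map $\Psi$ extends continuously to the unit circle. Let $\omega$ be the image under $\Psi$ of the Poisson measure at the point $\rho$. It is a probability measure on $\partial E$, invariant under conjugation.

Give the real polynomials of degree at most $N$ the $L^2(\omega)$ inner product. Let $Q$ be multiplication by $\lambda$ followed by orthogonal projection onto this space. Convexity of $E$ gives $W(Q)\subset E$. Let $x^*$ be the constant $R$ and $b=Qx^*$.

Every element of $x^*-\mathcal K_N$ has the form $R\pi$, with $\deg\pi\le N$ and $\pi(0)=1$. The function $\zeta^N\pi(\Psi(\zeta))$ is analytic in the disc and equals $\rho^N$ at $\rho$. The Poisson formula and Cauchy–Schwarz give $\|\pi\|\ge\rho^N$. Now apply Lemma 5.1 with $\ell=1$, $\mathcal L_k=\mathcal K_k$ and $\lambda_*\in E\cap\mathbb R$.

(ii) Take the points of Lemma 5.2 and $Q=\operatorname{diag}(\lambda_j)$. Put $\varpi_j=\prod_{i\ne j}|\lambda_j-\lambda_i|^{-1}$. The divided difference formula gives

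$$\sum_j(-1)^j\varpi_j\lambda_j^i=0\qquad(0\le i<N). \tag{5.3}$$

Choose $b_j^2$ proportional to $\varpi_j/|p(\lambda_j)|$, scaled so that $u=(Q+\sigma I)^{-1}b$ has norm $R$.

The point $\hat x=\bar x(Q)b$ lies in $\mathcal K_N$. By (5.3), its gradient $-p(Q)b$ is orthogonal to $\mathcal K_N$. So $\hat x$ minimizes $f$ on $\mathcal K_N$, and (5.1) gives

$$\min_{\mathcal K_N}f-f(u)=\frac\sigma2R^2-\frac12\sum_jb_j^2\Delta_p(\lambda_j)=\frac\sigma2R^2. \tag{5.4}$$

Apply Lemma 5.1 with $\lambda_*=\mu$. The embedded quadratic is $f(U^\top x)+\frac\mu2\|x-UU^\top x\|^2$. Its value at the output is at least $\min_{\mathcal K_N}f$, while $Uu$ is feasible and has value $f(u)$. This proves the objective bound.

For the distance bound, use instead

$$p(\lambda)=\frac1{\tau_N}T_N\Big(\frac{L+\mu-2\lambda}{L-\mu}\Big)$$

and its $N+1$ extreme points $\lambda_j\in[\mu,L]$. Choose $(x_j^*)^2$ proportional to $\varpi_j/\lambda_j$, with $\|x^*\|=R$, and set $b=Qx^*$. Then $x^*-p(Q)x^*\in\mathcal K_N$, and $p(Q)x^*\perp\mathcal K_N$ by (5.3). Hence $\operatorname{dist}(x^*,\mathcal K_N)=R/\tau_N$, and Lemma 5.1 applies again.

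(iii) For either instance in (ii), put $T=t(Q)$ and $S=(T-T^2)^{1/2}$. We use the Halmos dilation (see [24]),

$$P=\begin{pmatrix}T&S\\S&I-T\end{pmatrix},\qquad \widehat Q=\mu I+(L-\mu)P,\qquad \hat b=(b,0).$$

Since $P$ is an orthogonal projection, the only eigenvalues of $\widehat Q$ are $\mu$ and $L$. The associated quadratic restricts to $f$ on the first block.

The map $x\mapsto\widehat Qx-\hat b$ sends $\mathcal L_k:=\mathcal K_k\times S\mathcal K_{k-1}$ into $\mathcal L_{k+1}$, because $S^2$ is a polynomial of degree two in $Q$. Lemma 5.1 with $\ell=2$ and $\lambda_*=\mu$ gives the same bounds as in (ii).

(iv) Let $p$ be as in Lemma 5.2. For large $\Lambda$, put

$$\tilde p(\lambda)=p(\lambda)\prod_{i=1}^r\Big(1-\frac\lambda{i\Lambda}\Big).$$

The function $(\lambda+\sigma)\tilde p^2$ vanishes at $i\Lambda$ and exceeds $\sigma$ at $(i+\frac12)\Lambda$. So $\Delta_{\tilde p}$ has a zero between these points. Add these $r$ zeros to $\lambda_0,\dots,\lambda_N$. Since $p$ has no zero beyond $L$, the polynomial $\tilde p$ alternates in sign on the $N+r+1$ nodes.

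Repeat the proof of (ii) with $\tilde p$ and $N+r$. In the sum in (5.4), the new nodes contribute nothing. At the old nodes, $\Delta_{\tilde p}\to0$ as $\Lambda\to\infty$, while $\sum_{j\le N}b_j^2\le(L+\sigma)^2R^2$. Taking $\Lambda$ large proves the claim. □

**Corollary 5.4.** *Consider $N$-call methods on instances of arbitrary dimension that have a solution within distance $R$ of $x_0$.*

(a) *For (1.1), the minimax objective error is exactly $\sigma_NR^2/2$. If $\mu>0$, the minimax distance is exactly $R/\tau_N$.*

(b) *Under Assumption 1, the minimax distance for (1.2) lies in $[\rho^NR,\,3\rho^NR]$, whether $B$ is arbitrary or zero.*

(c) *Suppose each call may return $\mathbf{prox}_{\gamma f}(x)$, for any chosen $\gamma>0$ and $x$, instead of a gradient. Then the minimax errors for (1.1) are still at least the values in (a) for $N+1$.*

*Proof.* Part (a) combines Theorems 3.4, 4.3 and 5.3(ii).

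For (b), the lower bound is Theorem 5.3(i). For the upper bound, return $x_0$ if $\rho^N\ge1/3$, and use (3.3) otherwise.

For (c), consider the instances of Theorem 5.3(iii) for $N+1$ calls. On them, $(I+\gamma Q)^{-1}$ is a known affine function of $Q$. After one gradient has revealed $b$, each value $\mathbf{prox}_{\gamma f}(x)=(I+\gamma Q)^{-1}(x+\gamma b)$ costs one further gradient. The method can therefore be simulated with $N+1$ gradient calls. □

## 6. Conclusions

We have determined how fast a deterministic gradient method can minimize a quadratic plus a convex function, both in distance and in objective value. Two inertial proximal algorithms with a fixed number of stored vectors attain these limits. The condition-number bound of conjugate gradients survives a nonsmooth term exactly, and its tolerance of large outliers survives at a cost of at most two gradients each. Its gain from clustered eigenvalues does not survive. For nonsymmetric affine problems, a maximal monotone term leaves the optimal rate for a given convex numerical range unchanged.

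The results assume exact arithmetic and known $\mu$, $L$ or $E$, and we report no numerical experiments. It remains open whether the same bounds can be reached without these parameters, whether randomization can improve them, and whether one gradient per outlier is enough. Extending the local result of Corollary 3.5 to a global one for smooth games, in the spirit of [6], is another natural question.

## References

[1] N. I. Akhiezer. *Elements of the Theory of Elliptic Functions*. American Mathematical Society, 1990.

[2] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48:499–523, 1986.

[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2:183–202, 2009.

[4] S. Becker, J. Fadili, and P. Ochs. On quasi-Newton forward-backward splitting: proximal calculus and convergence. *SIAM Journal on Optimization*, 29:2445–2481, 2019.

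[5] B. Beckermann. Image numérique, GMRES et polynômes de Faber. *Comptes Rendus Mathématique*, 340:855–860, 2005.

[6] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. Accelerating smooth games by manipulating spectral shapes. In *AISTATS*, 2020.

[7] Y. Carmon and J. C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. In *NeurIPS*, 2018.

[8] M. T. Chu, R. E. Funderlic, and G. H. Golub. A rank-one reduction formula and its applications to matrix factorizations. *SIAM Review*, 37:512–530, 1995.

[9] L. Condat, D. Kitahara, A. Contreras, and A. Hirabayashi. Proximal splitting algorithms for convex optimization: a tour of recent advances, with new twists. *SIAM Review*, 65:375–435, 2023.

[10] B. Delyon and F. Delyon. Generalization of von Neumann's spectral sets and integral representation of operators. *Bulletin de la Société Mathématique de France*, 127:25–41, 1999.

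[11] Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 68:101590, 2022.

[12] M. Eiermann, W. Niethammer, and R. S. Varga. A study of semiiterative methods for nonsymmetric systems of linear equations. *Numerische Mathematik*, 47:505–533, 1985.

[13] P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Transactions on Automatic Control*, 62:532–544, 2017.

[14] G. H. Golub and R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik*, 3:147–168, 1961.

[15] U. Jang, S. Das Gupta, and E. K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704.

[16] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 12:747–756, 1976.

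[17] T. Kövari and Ch. Pommerenke. On Faber polynomials and Faber expansions. *Mathematische Zeitschrift*, 99:193–206, 1967.

[18] J. Liang, J. Fadili, and G. Peyré. Activity identification and local linear convergence of forward–backward-type methods. *SIAM Journal on Optimization*, 27:408–437, 2017.

[19] J. Lottes. Optimal polynomial smoothers for multigrid V-cycles. *Numerical Linear Algebra with Applications*, 30:e2518, 2023.

[20] A. S. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, 8:153–175, 1992.

[21] T. P. Nguyen, E. Pauwels, E. Richard, and B. W. Suter. Extragradient method in optimization: convergence and complexity. *Journal of Optimization Theory and Applications*, 176:137–162, 2018.

[22] D. O'Connor and L. Vandenberghe. On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting. *Mathematical Programming*, 179:85–108, 2020.

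[23] Ch. Pommerenke. *Univalent Functions*. Vandenhoeck & Ruprecht, 1975.

[24] P. R. Halmos. *A Hilbert Space Problem Book*. Springer, 2nd edition, 1982.

[25] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.

[26] J. Yu, Z. Wang, Q. Wang, and H. He. Inertial proximal extragradient algorithms for nonsmooth composite optimization. *Optimization Eruditorum*, 2(2):97–115, 2025.

[27] S. Zhao, Z. Frangella, and M. Udell. NysADMM: faster composite convex optimization via low-rank approximation. In *ICML*, 2022.
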